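# Admissibility of Stacking Fixed Predictors in Gaussian Noise: Every Dimension for Finitely Many Models, Critical Dimension Six in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether any method of weighting models can be uniformly better than stacking. We take the candidate predictions as fixed, the noise as isotropic Gaussian, the loss as squared error, and the true mean as unrestricted. For finitely many models the answer is no, in every dimension: Stein's paradox disappears when the weights must be probabilities. For infinitely many models, whose averages form a compact convex set, the answer is still no in dimensions up to five. In every dimension from six onward we give a smooth convex set on which stacking is beaten at every value of the mean. The result for finitely many models transfers asymptotically to the logarithmic score when the models lie within order $n^{-1/2}$ of the truth. We also show that, for a fixed data distribution with bounded likelihood ratios and a nondegenerate interior optimum, divergence-based weighting with a uniform prior eventually beats stacking whenever there are at most nine models. The number nine is sharp.

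## 1 INTRODUCTION

Estimated model weights are noisy, and it is common to shrink them towards a default. Vassend (2026) proposes weighting predictive densities $p_1,\dots,p_K$ by solving

$$\min_{w\in S^K}\; c\sum_k w_k\log\frac{w_k}{w_k^0}-\sum_{i=1}^n\log\sum_k w_kp_k(y_i), \tag{1}$$

where $S^K$ is the probability simplex, $w^0$ is a prior that penalizes optimism, and $c=1$. In his experiments these divergence-based weights usually match or beat stacking, most clearly in small samples. Related penalties are studied by Diebold et al. (2023) and Su et al. (2026).

Such findings raise the question of whether shrinkage can be free. Is there a prior, a divergence, or a tuning rule that is never worse than stacking and sometimes better? There is good reason to expect one. Stacking estimates many parameters by minimizing empirical risk, and Stein (1956) showed that the simplest procedure of this kind can be uniformly improved once there are three parameters.

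We study the question in Stein's setting. We observe $Y\sim N(\mu,I_d)$, where $\mu\in\mathbb R^d$ is arbitrary. The models supply predictions $f_1,\dots,f_K\in\mathbb R^d$, which are specified in advance or fitted on separate data. Their weighted averages form a polytope $\mathcal C$. To allow infinitely many models, we let $\mathcal C$ be any nonempty compact convex set. A *weighting rule* is a measurable map $a:\mathbb R^d\to\mathcal C$, and its risk is

$$R(\mu,a)=\mathrm E_\mu|a(Y)-\mu|^2 .$$

Stacking is the rule $P$ that projects $Y$ onto $\mathcal C$. It is *admissible* if no weighting rule has risk at most $R(\mu,P)$ for all $\mu$ and smaller risk for some $\mu$.

In brief, the results for this setting are as follows.

1. If $\mathcal C$ is a polytope, stacking is admissible in every dimension. The same holds if $\mathcal C$ has a smooth support function, as an ellipsoid does.
2. If $d\le5$, stacking is admissible for every compact convex $\mathcal C$.
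3. If $d\ge6$, stacking is inadmissible for $\mathcal C=\{x:x_1^6+x_2^2+\dots+x_d^2\le1\}$.

Bounded convex constraints thus move the critical dimension of Stein's paradox from three to six, and a finite list of models removes the paradox altogether. The strongest earlier result we know of, due to Basu et al. (2021), covers boxes in dimension at most four.

The models are fixed throughout the paper. Our theorems concern the estimation of the weights and do not cover models that are fitted on the weighting data.

Section 2 reviews earlier work. Section 3 states the results above and two results for the log-score objective (1). Section 4 concludes, and the appendix contains all proofs.

## 2 EXISTING RESULTS ON STACKING AND ADMISSIBILITY

### 2.1 Model Stacking

Stacking was developed by Wolpert (1992) and Breiman (1996), and for Bayesian predictive distributions by Yao et al. (2018). Most theory for estimating convex weights concerns worst-case rates; see Tsybakov (2003), Dalalyan and Sebbar (2018), and Compton et al. (2026). A rate does not tell us whether one method is better than another at every distribution.

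### 2.2 Admissibility Under Constraints

If weights must sum to one but may be negative, the averages form an affine space. The estimator of James and Stein (1961) then dominates stacking as soon as four models are affinely independent.

A large literature treats the case where the *parameter* is known to lie in $\mathcal C$. The projection is then typically inadmissible (Charras and van Eeden, 1991), although it cannot be uniformly improved by more than a constant factor (Chatterjee, 2014). In model averaging the constraint falls on the *action*, since the truth need not be an average of the models.

Constraints on the action have been studied in stochastic optimization, where $P$ is the sample average solution. Davarnia and Cornuéjols (2017) found that shrinkage helps in unconstrained quadratic programs but can lose its advantage under constraints. Basu et al. (2021) proved admissibility for linear objectives on compact sets, and for quadratic objectives on boxes up to dimension four. Our positive results use the method of Blyth (1951), in the spirit of Brown (1971). The new ingredient is a choice of priors adapted to the geometry of $\mathcal C$.

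## 3 THEORETICAL PERSPECTIVES ON THE COMPARISON WITH STACKING

### 3.1 Finitely Many Models

Write $x_+=\max(x,0)$. We prove a statement stronger than admissibility: the total loss of any rule relative to stacking is at least its total gain.

**Theorem 3.1.** *Let $\mathcal C$ be the convex hull of finitely many points of $\mathbb R^d$. Then every weighting rule $a$ satisfies*

$$\int\big(R(\mu,a)-R(\mu,P)\big)_+d\mu\;\ge\;\int\big(R(\mu,P)-R(\mu,a)\big)_+d\mu+\int|a(y)-P(y)|^2dy, \tag{2}$$

*where the integrals may be infinite. In particular, if $R(\mu,a)\le R(\mu,P)$ for all $\mu$, then $a=P$ almost everywhere, so stacking is admissible.*

The theorem covers all priors and penalties, including those chosen from the data. Randomization does not help, since replacing a randomized rule by its conditional mean cannot increase the risk.

The idea of the proof is as follows. A diffuse prior moves the posterior mean slightly away from $Y$. In Stein's problem these small moves have a cumulative effect when $d\ge3$. Here, however, a distant $Y$ projects onto a face of $\mathcal C$, and a move perpendicular to that face leaves the prediction unchanged. We construct priors whose gradients are perpendicular to the relevant face in every direction at once.

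### 3.2 Infinitely Many Models

The support function of $\mathcal C$ is $h_{\mathcal C}(u)=\max_{a\in\mathcal C}\langle a,u\rangle$.

**Theorem 3.2.** *Let $\mathcal C\subset\mathbb R^d$ be compact and convex. Then (2) holds for every weighting rule, and stacking is admissible, if either*

*(a) $d\le5$, or*

*(b) $h_{\mathcal C}$ is infinitely differentiable away from the origin.*

Polytopes and ellipsoids are very different shapes, so one might expect admissibility for every compact convex set. This is false, and the dimension in (a) cannot be improved.

**Theorem 3.3.** *Let $d\ge6$ and $\mathcal C=\{x\in\mathbb R^d:x_1^6+x_2^2+\dots+x_d^2\le1\}$. There is a weighting rule $a$ with $R(\mu,a)<R(\mu,P)$ for every $\mu\in\mathbb R^d$.*

The improving rule does not shrink boundary predictions into the interior of $\mathcal C$. It slides them back and forth along the boundary as $Y_1$ varies. Gaussian noise averages the sliding away, but the uneven curvature near $x_1=0$ leaves a net inward displacement, which acts like James–Stein shrinkage. The resulting gain is very small, and we do not propose the rule for practical use.

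### 3.3 The Logarithmic Score

For fixed models, stacking with the log score is (1) with $c=0$.

#### 3.3.1 Models that are hard to tell apart

A standard way to represent a sample that is too small to separate the models is to let the models approach one another. Let $p$ be a density, and let $u=(u_1,\dots,u_d)$ be bounded, with mean zero and identity covariance under $p$. Put

$$p_{n,\mu}=p\cdot\big(1+\langle\mu,u\rangle/\sqrt n\big),$$

which is a density for each $\mu$ once $n$ is large. The models are $p_{n,f_1},\dots,p_{n,f_K}$, and the $n$ observations are i.i.d. from $p_{n,\mu}$. Weights $w$ give the mixture $p_{n,a}$ with $a=\sum_kw_kf_k$. If a weighting method produces $a_n$, define

$$\mathcal R_n(\mu,a_n)=2n\,\mathrm E\,\mathrm{KL}(p_{n,\mu}\,\|\,p_{n,a_n}).$$

**Theorem 3.4.** *In this setting, let $a_n^{\rm st}$ come from stacking with the log score, and let $a_n$ come from any weighting method. Suppose that for every $\mu\in\mathbb R^d$,*

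$$\limsup_{n\to\infty}\,\{\mathcal R_n(\mu,a_n)-\mathcal R_n(\mu,a_n^{\rm st})\}\le0.$$

*Then for every $\mu$, $a_n-a_n^{\rm st}\to0$ in probability and the difference in risk tends to zero.*

In this regime, therefore, any advantage of (1) over stacking is paid for at some other distribution, however $c$ and $w^0$ are chosen. This is compatible with Vassend's simulations, which evaluate particular families of data-generating distributions.

#### 3.3.2 A pointwise advantage

The picture changes if the data distribution $Q$ is held fixed and every model is useful. Write $p_w=\sum_kw_kp_k$, and assume the following:

- All ratios $p_k/p_l$ are bounded $Q$-almost surely.
- Distinct weights give mixtures that differ with positive $Q$-probability.
- The weights $w^*$ that maximize $\mathrm E_Q\log(p_w/p_1)$ are all positive.

Let $L(w)=\mathrm E_Q\log(p_{w^*}/p_w)$. Use the first $K-1$ weights as coordinates. At $w^*$, let $\mathcal I$ be the Hessian of $L$, and let $\gamma$ and $H$ be the gradient and Hessian of $\mathrm{KL}(w\|w^0)$. Let $V$ be the variance of $\log(w_k^*/w_k^0)$ when $k$ is drawn from $w^*$.

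**Theorem 3.5.** *Under these assumptions, fix $c>0$ and a positive prior $w^0$. Given $n$ i.i.d. observations from $Q$, let $\hat w$ solve (1), and let $\hat w^{\rm st}$ be the stacking weights. Then*

$$n^2\,\mathrm E\big[L(\hat w)-L(\hat w^{\rm st})\big]\longrightarrow\tfrac12c^2\gamma^\top\mathcal I^{-1}\gamma-c\operatorname{tr}(\mathcal I^{-1}H). \tag{3}$$

*The limit is negative if $cV<2$. If $cV>2$, it is positive for some $Q$ and some models with the same $w^*$. For $c=1$ and a uniform prior, the limit is negative in all problems satisfying the assumptions if and only if $2\le K\le9$.*

The expansion is of the kind familiar from superharmonic priors (Stein, 1981; Komaki, 2006). For mixtures the third-moment terms cancel, which is why the criterion does not involve the shapes of the models. The maximum of $V$ under a uniform prior was found by Reeb and Wolf (2015).

## 4 CONCLUSION

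For finitely many fixed models in Gaussian noise, no weighting method dominates stacking. A penalty on the weights moves risk from some distributions to others, and its justification must come from a view about which distributions matter. Theorem 3.5 supplies one such justification for divergence-based weighting with a short list of useful models. For general compact convex sets, a uniform improvement first becomes possible in dimension six.

Two questions remain open. One is to characterize the convex sets for which stacking is admissible when $d\ge6$. The other is to treat models fitted on the weighting data, where $\mathcal C$ itself depends on $Y$.

## A PROOFS OF THEOREMS

Let $\phi_d$ be the standard normal density on $\mathbb R^d$, and put $\phi=\phi_1$. In A.1–A.4, constants hidden in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$ and $\mathcal C$, but not on the parameters that are sent to a limit.

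We use three standard facts about projections: $P$ is monotone, $y\mapsto y-P(y)$ is 1-Lipschitz, and $\langle y-P(y),a-P(y)\rangle\le0$ for $a\in\mathcal C$.

### A.1 Two Preliminary Lemmas

If the posterior mean is $y+v$, the posterior loss of stacking exceeds that of the best action by

$$
\begin{aligned}
G(y,v)&=|P(y)-y-v|^2-\min_{a\in\mathcal C}|a-y-v|^2\\
&=\max_{a\in\mathcal C}\big\{2\langle v,a-P(y)\rangle+2\langle y-P(y),a-P(y)\rangle-|a-P(y)|^2\big\}.
\end{aligned}\tag{4}
$$

The maximum is attained at $a=P(y+v)$.

**Lemma A.1.**

1. *If $\Pi$ is the orthogonal projection onto a subspace containing $P(y+v)-P(y)$, then $G(y,v)\le|\Pi v|^2$. In particular, $G(y,v)\le|v|^2$.*
2. *If $v=-\tau(y-P(y))+u$ with $\tau\le1/2$, then $G(y,v)\le\frac12G(y,2u)$.*
3. *For $h,\rho>0$, we have $\int_{|y|\le\rho}\sup_{|v|\le h}G(y,v)\,dy\lesssim h^2\rho^{d-1}$.*

*Proof.* The last two terms in (4) are nonpositive. Dropping the middle term and completing the square proves (1). For (2), substitute for $v$. The last two terms then carry the factors $1-\tau$ and $1$, and we lower both factors to $1/2$.

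For (3), put $h'=h\sqrt d$, and let $e_1,\dots,e_d$ be the coordinate vectors. Every $v$ with $|v|\le h$ lies in the convex hull of the points $\pm h'e_j$. The function $G(y,\cdot)$ is convex and nonnegative, and (4) gives $G(y,v)\le2\langle v,P(y+v)-P(y)\rangle$. Hence

$$\sup_{|v|\le h}G(y,v)\le\sum_{j,\pm}G(y,\pm h'e_j)\le2h'\sum_j\big[P_j(y+h'e_j)-P_j(y-h'e_j)\big].$$

Since $P_j$ is nondecreasing in $y_j$, the integral of the $j$th bracket over $y_j\in\mathbb R$ is at most $2h'\operatorname{diam}\mathcal C$. Integrating the other coordinates over $[-\rho,\rho]$ proves (3). ∎

For a positive function $\pi$ with $\int(1+|\mu|)\pi(\mu)\,d\mu<\infty$, define

$$\bar\pi=\pi*\phi_d,\qquad v=\nabla\log\bar\pi,\qquad\Delta(\pi)=\int\bar\pi(y)\,G(y,v(y))\,dy .$$

Under the unnormalized prior $\pi$, the posterior mean is $y+v(y)$. The next lemma is a form of Blyth's argument.

**Lemma A.2.** *Suppose there are such functions $\pi_j\le1$ with $\pi_j\to1$ pointwise and $\Delta(\pi_j)\to0$. Then (2) holds for every weighting rule.*

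*Proof.* Differences of losses are $O(1+|\mu|)$, so we may integrate over $\mu$ first. For every rule $b$, this gives

$$\int\big(R(\mu,b)-R(\mu,P)\big)\pi_j\,d\mu\ge-\Delta(\pi_j).$$

Take $b=P+\epsilon(a-P)$ with $0<\epsilon<1$. Writing $D(\mu)=R(\mu,a)-R(\mu,P)$, we have

$$R(\mu,b)-R(\mu,P)=\epsilon D(\mu)-\epsilon(1-\epsilon)\mathrm E_\mu|a-P|^2.$$

Since $\pi_j\le1$, it follows that

$$\int D_+\,d\mu\ge\int\big[(-D)_++(1-\epsilon)\mathrm E_\mu|a-P|^2\big]\pi_j\,d\mu-\Delta(\pi_j)/\epsilon .$$

Let $j\to\infty$ using Fatou's lemma, and then let $\epsilon\to0$. Finally, $\int\mathrm E_\mu|a-P|^2d\mu=\int|a-P|^2dy$. ∎

We will also use the following facts. If $\log\pi$ is 2-Lipschitz, then $\bar\pi\asymp\pi$, and

$$\pi(\mu\mid y)\lesssim\phi_d(\mu-y)e^{2|\mu-y|},\qquad v(y)=\mathrm E[\nabla\log\pi(\mu)\mid y]. \tag{5}$$

The bounds follow from $|\log\pi(\mu)-\log\pi(y)|\le2|\mu-y|$. The identity follows from $\nabla\bar\pi=(\nabla\pi)*\phi_d$.

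### A.2 Proof of Theorem 3.1

We first construct a norm whose unit sphere meets each of finitely many hyperplanes at a right angle, and is cylindrical near each of them.

**Lemma A.3.** *Let $\mathcal E\subset\mathbb R^d$ be a finite set of unit vectors. There are $\epsilon\in(0,1)$ and a norm $N$ with $|y|\le N(y)\le\sqrt2|y|$ such that, wherever $N$ is differentiable,*

$$e\in\mathcal E,\quad|\langle e,y\rangle|\le\epsilon|y|\quad\Longrightarrow\quad\langle e,\nabla N(y)\rangle=0 .$$

*Proof.* Let $\mathcal W$ be the finite family of orthogonal complements of subsets of $\mathcal E$. It includes $\mathbb R^d$. There is $\kappa\ge1$ such that

$$\operatorname{dist}(y,W\cap e^\perp)^2\le\kappa\big(\operatorname{dist}(y,W)^2+\langle e,y\rangle^2\big)$$

for all $y$, $W\in\mathcal W$ and $e\in\mathcal E$, because the two sides are nonnegative quadratic forms with the same kernel. Put $\eta_j=(4\kappa)^j\epsilon^2$, with $\epsilon$ chosen so that $\eta_d=1/2$. Define

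$$N(y)^2=\max_{W\in\mathcal W}\frac{|\Pi_Wy|^2}{1-\eta_{\operatorname{codim}W}},$$

where $\Pi_W$ projects onto $W$. Then $N$ is a maximum of seminorms and satisfies the stated bounds.

By homogeneity, take $|y|=1$. Let $W$ attain the maximum, and let $j$ be its codimension. Since $N(y)\ge1$, we have $\operatorname{dist}(y,W)^2\le\eta_j$.

Suppose that $|\langle e,y\rangle|\le\epsilon$ but $W\not\subset e^\perp$. Then $W'=W\cap e^\perp$ has codimension $j+1$, and $\operatorname{dist}(y,W')^2\le2\kappa\eta_j$. Because $(1-2\kappa\eta_j)(1-\eta_j)\ge1-3\kappa\eta_j>1-\eta_{j+1}$, we obtain

$$\frac{|\Pi_{W'}y|^2}{1-\eta_{j+1}}\ge\frac{1-2\kappa\eta_j}{1-\eta_{j+1}}>\frac1{1-\eta_j}\ge N(y)^2,$$

a contradiction. Thus $W\subset e^\perp$.

If $N$ is differentiable at $y$, its gradient equals that of the maximizing seminorm. That gradient is a multiple of $\Pi_Wy$, so it is orthogonal to $e$. ∎

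We now prove the theorem. Let $\mathcal E$ consist of the normalized nonzero differences $f_k-f_l$. For $S\ge2$, take

$$\pi_S(\mu)=e^{-N(\mu)/S}.$$

By (5), $v(y)=-S^{-1}\mathrm E[\nabla N(\mu)\mid y]$, so $|v|\le\sqrt2/S\le1$.

Let $y'$ be either $y$ or $y+v(y)$, and write $P(y')$ as a convex combination of the $f_k$. Each $f_k$ with positive weight maximizes $\langle y'-P(y'),\cdot\rangle$ over $\mathcal C$. Since $y'-P(y')-y$ is bounded, such an $f_k$ maximizes $\langle y,\cdot\rangle$ up to an additive constant. Consequently there is a constant $M$ such that

$$P(y+v)-P(y)\in\operatorname{span}\mathcal E(y),\qquad\mathcal E(y)=\{e\in\mathcal E:|\langle e,y\rangle|\le M\}.$$

Let $|y|\ge2M/\epsilon$ and $e\in\mathcal E(y)$. If $|\mu-y|\le\epsilon|y|/4$, then $|\langle e,\mu\rangle|\le3\epsilon|y|/4\le\epsilon|\mu|$. By Lemma A.3, $\langle e,\nabla N(\mu)\rangle=0$ for almost every such $\mu$. The posterior bound in (5) therefore gives

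$$|\langle e,v(y)\rangle|\lesssim S^{-1}e^{-\beta|y|^2}$$

for some constant $\beta>0$. Since $\mathcal E$ has finitely many subsets, the same bound holds for the projection of $v(y)$ onto $\operatorname{span}\mathcal E(y)$. After enlarging the constant, it also holds for $|y|<2M/\epsilon$.

Lemma A.1(1) and $\bar\pi_S\le1$ now yield

$$\Delta(\pi_S)\lesssim S^{-2}\int e^{-2\beta|y|^2}dy\longrightarrow0\qquad(S\to\infty).$$

Lemma A.2 completes the proof. ∎

### A.3 Proof of Theorem 3.2

Let $\delta(y)=\operatorname{dist}(y,\mathcal C)$. Put $\nu(y)=(y-P(y))/\delta(y)$ outside $\mathcal C$ and $\nu=0$ on $\mathcal C$. Then $\nabla\delta=\nu$ almost everywhere.

**Part (a).** For $0<\alpha\le1$ and $S\ge1$, take

$$\pi=(1+\delta)^{-\alpha}e^{-\delta/S},\qquad\lambda=\frac{\alpha}{1+\delta}+\frac1S .$$

Then $\nabla\log\pi=-\lambda\nu$ and $\lambda\le2$, so (5) applies. For $\delta(y)\ge4$, write

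$$v(y)=-\mathrm E[\lambda(\mu)\mid y]\,\nu(y)+u(y),\qquad u(y)=\mathrm E\big[\lambda(\mu)(\nu(y)-\nu(\mu))\mid y\big].$$

The first term equals $-\tau(y-P(y))$ with $\tau\le1/2$. We also have

$$|\nu(y)-\nu(\mu)|\le2|\mu-y|/\delta(y),\qquad\lambda(\mu)\le\lambda(y)(1+|\mu-y|).$$

By (5), $|u(y)|\lesssim\lambda(y)/\delta(y)$.

On the shell $2^j\le\delta<2^{j+1}$ with $j\ge2$, this gives $|u|\lesssim2^{-2j}(\alpha+2^j/S)$. By parts (2) and (3) of Lemma A.1, the shell contributes to $\Delta(\pi)$ at most a constant times

$$2^{-j\alpha}e^{-2^j/S}\,(\alpha+2^j/S)^2\,2^{j(d-5)}.$$

For $d\le5$, the sum over $j$ is at most a constant times

$$\alpha^2\sum_j2^{-j\alpha}+S^{-\alpha}\sum_j(2^j/S)^{2-\alpha}e^{-2^j/S}\lesssim\alpha+S^{-\alpha}.$$

On the bounded region $\delta<4$, we have $G\le|v|^2\le(\alpha+1/S)^2$. Take $S=\alpha^{-1/\alpha}$ and let $\alpha\to0$. Then $\Delta(\pi)\to0$ and $\pi\to1$, so Lemma A.2 applies.

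**Part (b).** By (a), we may assume $d\ge2$. Outside $\mathcal C$,

$$\delta(y)=|y|\,\Psi(y/|y|,1/|y|),\qquad\Psi(\omega,t)=\max_{|u|=1}\{\langle u,\omega\rangle-t\,h_{\mathcal C}(u)\}.$$

At $t=0$ the maximizer $u=\omega$ is unique and nondegenerate. By compactness and the implicit function theorem, $\Psi$ is smooth for small $|t|$. Hence the derivatives of $\delta$ of order $j$ are $O(|y|^{1-j})$ at infinity.

Fix a smooth nondecreasing function $\chi$ that vanishes on $[0,1]$ and has slope one on $[2,\infty)$. Put $q=e^{-\chi(\delta/S)}$. For large $S$, the derivatives of $q$ of order $j$ are $O(S^{-j}q)$. Let $\mathcal L$ be half the Laplacian, and define

$$\pi=\sum_{j=0}^{d-1}\frac{(-\mathcal L)^jq}{j!}=q\,\big(1+O(S^{-2})\big).$$

This is positive for large $S$. Write $e^{t\mathcal L}$ for convolution with $N(0,tI_d)$. Differentiating $e^{t\mathcal L}\sum_{j<d}(-t\mathcal L)^jq/j!$ in $t$ gives a telescoping sum, so

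$$\bar\pi-q=\int_0^1\frac{(-t)^{d-1}}{(d-1)!}\,e^{t\mathcal L}\mathcal L^dq\,dt .$$

Since $\log q$ is $O(1/S)$-Lipschitz, we have $e^{t\mathcal L}q\lesssim q$ for $t\le1$. Thus $|\bar\pi-q|+|\nabla\bar\pi-\nabla q|\lesssim S^{-2d}q$, and

$$v=\nabla\log q+O(S^{-2d}).$$

Here $\nabla\log q=-\tau(y-P(y))$ with $\tau=O(S^{-2})$. Parts (1) and (2) of Lemma A.1 give $G(y,v)\lesssim S^{-4d}$. Since $\int\bar\pi\lesssim S^d$, we obtain $\Delta(\pi)\lesssim S^{-3d}$. Dividing $\pi$ by a constant $1+O(S^{-2})$ makes it at most one, and Lemma A.2 applies as $S\to\infty$. ∎

### A.4 Proof of Theorem 3.3

Put $m=d-1\ge5$. Write $y=(t,z)\in\mathbb R\times\mathbb R^m$, $r=|z|$, and $\mu=(\theta,\mu')$. We change stacking only on the region

$$|t|\le1,\qquad r\ge r_0,$$

where $r_0$ is chosen at the end. All constants are independent of $r_0$ once it is large.

We write $f\prec r^b$ if $|f|+r|\partial_rf|\lesssim r^b$ on this region. Such bounds can be multiplied. Let

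$$\mathcal Df=r^{1-m}\partial_r(r^{m-1}f)$$

be the radial divergence. If $f\prec r^b$, then $\mathcal Df=O(r^{b-1})$.

**Step 1: the projection.** Let $g(s)=1-\sqrt{1-s^6}$. Near zero, $g'(s)\sim3s^5$, $g''(s)\sim15s^4$, and $g'''(s)=O(|s|^3)$. On our region,

$$P(y)=\big(s,\,(1-g(s))z/r\big),$$

where $s=s(t,r)$ minimizes $q(s)=(s-t)^2+(r-1+g(s))^2$. The first-order condition is

$$(r-1)g'(s)=t-\tilde s,\qquad\tilde s=s+g(s)g'(s). \tag{6}$$

It shows that $s$ has the sign of $t$ and that $|s|\lesssim(|t|/r)^{1/5}$. Implicit differentiation gives

$$|\partial_rs|=\frac{|g'(s)|}{1+g'(s)^2+(r-1+g(s))g''(s)}\lesssim\frac{|s|}{r}.$$

Consequently $s\prec r^{-0.2}$ and $g'(s)\prec r^{-1}$.

Put $\ell=r^{-0.1}$. For $t\in[\ell,2\ell]$, the same estimates give $\tilde s\prec r^{-0.22}$, so $\tilde s=o(t)$. By (6), uniformly on this interval,

$$\tilde s=(t/3r)^{1/5}(1+o(1))\qquad(r\to\infty). \tag{7}$$

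**Step 2: the new rule.** The functions $1,u,\dots,u^{24},u^{1/5}$ are linearly independent on $(1,2)$. We can therefore choose a smooth $\psi$ with compact support in $(1,2)$ such that

$$\int u^j\psi(u)\,du=0\quad(0\le j\le24),\qquad\int u^{1/5}\psi(u)\,du=-1 .$$

Note that $\psi(t/\ell)\prec1$. Define

$$I(r)=-\frac1{r-1}\int\psi(t/\ell)\,\tilde s(t,r)\,dt .$$

By (7), $I(r)$ is positive and of order $r^{-1.32}$. Differentiation under the integral gives $I\prec r^{-1.32}$, and hence $1/I\prec r^{1.32}$.

Next put

$$J(r)=1-(r_0/r)^{0.05},\qquad A(r)=r^{1-m}J'(r).$$

Then $J\prec1$, $A\prec r^{-m}$, and

$$A(r)\ge0.05\,r^{-m-0.05}. \tag{8}$$

Define the displacement $\xi=\xi_0+\xi_1$ by

$$\xi_0=\tfrac12A(r)\operatorname{sign}(t)(1-|t|),\qquad\xi_1=\frac{r^{1-m}J(r)}{I(r)}\,\psi(t/\ell).$$

We have $\xi_0\prec r^{-m}$ and $\xi_1,\xi\prec r^{2.32-m}$. Set

$$a(y)=\big(s+\xi,\,(1-g(s+\xi))z/r\big)$$

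on our region, and $a=P$ elsewhere. For large $r_0$ we have $|s+\xi|<1$, so $a$ takes values in $\mathcal C$.

**Step 3: reduction to one dimension.** Let

$$\eta=g(s+\xi)-g(s),\qquad\Lambda=q(s+\xi)-q(s).$$

Then $a-P=(\xi,-\eta z/r)$ and $|a-y|^2-|P-y|^2=\Lambda$. Thus

$$|a-\mu|^2-|P-\mu|^2=\Lambda+2(t-\theta)\xi-2\eta\,\langle z/r,z-\mu'\rangle .$$

For fixed $t$, integration by parts in polar coordinates gives

$$
\begin{aligned}
-\int_{r>r_0}\eta\,\langle z/r,z-\mu'\rangle\,\phi_m(z-\mu')\,dz
={}&-\int_{r=r_0}\eta\,\phi_m(z-\mu')\,d\sigma(z)\\
&-\int_{r>r_0}(\mathcal D\eta)\,\phi_m(z-\mu')\,dz,
\end{aligned}
$$

where $\sigma$ is surface measure. At $r=r_0$ we have $\xi_1=0$, and $\xi_0$ has the sign of $s$. So $\eta\ge0$ there, and the boundary term is nonpositive. Therefore

$$R(\mu,a)-R(\mu,P)\le\int_{r>r_0}F(\theta,r)\,\phi_m(z-\mu')\,dz,$$

where

$$F(\theta,r)=\int_{-1}^1\big[\Lambda+2(t-\theta)\xi-2\mathcal D\eta\big]\phi(t-\theta)\,dt .$$

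It suffices to prove that $F(\theta,r)<0$ for all $\theta\in\mathbb R$ and $r>r_0$.

**Step 4: a bound that is uniform in $\theta$.** Let $W(\theta)=\int_{-1}^1\phi(t-\theta)\,dt$. For each fixed $j$,

$$\sup_{|t|\le1/2}|\phi^{(j)}(t-\theta)|\lesssim W(\theta)\qquad\text{for all }\theta. \tag{9}$$

This is clear for $|\theta|\le1$. For $|\theta|>1$, the left side is at most a polynomial in $|\theta|$ times $\phi(|\theta|-1/2)$, whereas $W(\theta)\ge\phi(|\theta|-3/4)/4$.

Take $r_0$ large enough that $2\ell\le1/2$. Suppose $h$ is supported in $[0,2\ell]$ and its moments of order less than $j$ vanish. Taylor's theorem and (9) then give

$$\Big|\int h(t)\,\phi^{(i)}(t-\theta)\,dt\Big|\lesssim\ell^j\|h\|_1W(\theta),\qquad i=0,1. \tag{10}$$

**Step 5: the terms of $F$.** We treat the three terms in turn.

*The term $\Lambda$.* We have $q'(s)=0$, and $q''\lesssim r^{0.2}$ between $s$ and $s+\xi$. Since $m\ge5$,

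$$\Lambda\lesssim r^{0.2}\xi^2\lesssim r^{4.84-2m}\le r^{-m-0.16}.$$

Its contribution to $F$ is $O(r^{-m-0.16})W(\theta)$.

*The term with $\xi$.* Recall that $(t-\theta)\phi(t-\theta)=-\phi'(t-\theta)$. The function $\xi_0$ vanishes at $\pm1$, jumps by $A$ at zero, and otherwise has slope $-A/2$. Hence

$$2\int_{-1}^1(t-\theta)\,\xi_0\,\phi(t-\theta)\,dt=2A\phi(\theta)-AW(\theta). \tag{11}$$

By (10) with $j=25$, the contribution of $\xi_1$ is $O(\ell^{25}r^{2.32-m})W(\theta)=O(r^{-m-0.18})W(\theta)$.

*The term with $\eta$.* Using (6), write $\eta=\eta_1+\eta_2+\eta_3$, where

$$\eta_1=-\frac{\tilde s\,\xi_1}{r-1},\qquad\eta_2=\frac{t\,\xi_1}{r-1},\qquad\eta_3=g'(s)\xi_0+\xi^2\int_0^1(1-u)g''(s+u\xi)\,du .$$

The bounds in Steps 1 and 2 give

$$\mathcal D\eta_3=O(r^{-m-2}+r^{3.64-2m})=O(r^{-m-1}),$$

so $\eta_3$ contributes $O(r^{-m-1})W(\theta)$.

The moments in $t$ of $\eta_2$ of order less than 24 vanish for every $r$. The same is therefore true of $\mathcal D\eta_2$, which is $O(r^{0.32-m})$. By (10), $\eta_2$ also contributes $O(r^{-m-1})W(\theta)$.

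Finally, $\eta_1\prec r^{1.1-m}$ and $\eta_1$ is supported in $[\ell,2\ell]$, so $\|\mathcal D\eta_1\|_1\lesssim r^{-m}$. The definition of $I$ gives $\int\eta_1\,dt=r^{1-m}J$, and hence $\int\mathcal D\eta_1\,dt=A$. Replacing $\phi(t-\theta)$ by $\phi(\theta)$ and using (9), we find

$$-2\int(\mathcal D\eta_1)\,\phi(t-\theta)\,dt=-2A\phi(\theta)+O(\ell r^{-m})W(\theta). \tag{12}$$

**Step 6: conclusion.** The multiples of $\phi(\theta)$ in (11) and (12) cancel. Uniformly in $\theta$,

$$F(\theta,r)=\big[-A(r)+O(r^{-m-0.1})\big]W(\theta).$$

By (8), this is negative for all $r>r_0$ once $r_0$ is large enough. ∎

### A.5 Proof of Theorem 3.4

Let $\mathcal C$ be the convex hull of the $f_k$, and put $Y_n=n^{-1/2}\sum_iu(y_i)$. Because $u$ is bounded, Taylor expansion under $p$ gives

$$\sum_i\log\big(1+\langle b,u(y_i)\rangle/\sqrt n\big)=\langle b,Y_n\rangle-\tfrac12|b|^2+o_p(1), \tag{13}$$

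uniformly for $b$ in compact sets. Strong concavity of the quadratic implies $a_n^{\rm st}=P(Y_n)+o_p(1)$. Another Taylor expansion gives

$$2n\,\mathrm{KL}(p_{n,\mu}\|p_{n,a})\to|a-\mu|^2$$

uniformly in $a\in\mathcal C$.

Every subsequence has a further subsequence along which $(Y_n,a_n)$ converges in law under $p$ to some $(Y,X)$, with $Y\sim N(0,I_d)$. By (13), the likelihood ratio of $p_{n,\mu}^{\otimes n}$ to $p^{\otimes n}$ converges jointly to $e^{\langle\mu,Y\rangle-|\mu|^2/2}$. This limit has mean one, so the alternatives are contiguous.

Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6) states that the limit law under contiguous alternatives is the original limit law weighted by the limiting likelihood ratio. Under $\mu$, therefore, $Y\sim N(\mu,I_d)$, and the conditional law of $X$ given $Y$ does not depend on $\mu$.

Put $a(Y)=\mathrm E[X\mid Y]\in\mathcal C$. The loss is bounded and continuous on $\mathcal C$, so the risks converge. The hypothesis yields

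$$R(\mu,a)+\mathrm E_\mu|X-a(Y)|^2=\mathrm E_\mu|X-\mu|^2\le R(\mu,P)\qquad\text{for all }\mu .$$

By Theorem 3.1, $a=P$ almost everywhere, and then $X=P(Y)$ almost surely. Since the subsequence was arbitrary, $a_n-a_n^{\rm st}\to0$ in probability under $p$. By contiguity this holds under every $\mu$, and the convergence of the risk difference follows. ∎

### A.6 Proof of Theorem 3.5

**The expansion.** Choose linear coordinates $\theta$ for $w-w^*$ such that

$$p_w/p_{w^*}=1+\langle\theta,U\rangle,\qquad\mathrm E\,UU^\top=I_{K-1}.$$

The assumptions make this possible. The vector $U$ is bounded, and $\mathrm EU=0$ because $w^*$ is an interior optimum. The right side of (3) does not depend on the choice of linear coordinates.

Let $\varphi=c\,\mathrm{KL}(\cdot\|w^0)$, and let $L_n$ be the empirical version of $L$. Let $T=\mathrm EU^{\otimes3}$. Write $S$, $A$ and $B$ for the sample means of $U$, $UU^\top-I$ and $U^{\otimes3}-T$, and put

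$$Z=|S|+\|A\|+\|B\|+n^{-1/2}.$$

Then $\mathrm EZ^j=O(n^{-j/2})$ for each $j$. For a fixed small $\epsilon>0$, the event $Z>\epsilon$ has exponentially small probability. Since $L$ is bounded, we may ignore this event.

When $Z\le\epsilon$, the function $L_n$ is uniformly strongly convex and has bounded derivatives. The stacking solution $\theta_0$ and the penalized solution $\theta_1$ are then $O(Z)$, and hence interior. Taylor expansion gives

$$\nabla L_n(\theta)=-S+(I+A)\theta-T[\theta,\theta]+O(Z^3)\qquad\text{for }\theta=O(Z).$$

Consequently,

$$
\begin{aligned}
\theta_0&=S-AS+T[S,S]+O(Z^3),\\
\nabla L(\theta_0)&=S-AS+O(Z^3),\\
M:=\nabla^2L_n(\theta_0)^{-1}&=I-A+2T[S]+O(Z^2),\\
\theta_1-\theta_0&=-n^{-1}M\nabla\varphi(\theta_0)+O(n^{-2}).
\end{aligned}
$$

It follows that

$$L(\theta_1)-L(\theta_0)=-\frac1n\big\langle\nabla\varphi(\theta_0),M\nabla L(\theta_0)\big\rangle+\frac{|\nabla\varphi(0)|^2}{2n^2}+O(Z/n^2),$$

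where

$$M\nabla L(\theta_0)=S-2AS+2T[S,S]+O(Z^3),\qquad\nabla\varphi(\theta_0)=\nabla\varphi(0)+\nabla^2\varphi(0)S+O(Z^2).$$

Now $\mathrm ES=0$, $\mathrm E\,SS^\top=I/n$, and

$$\mathrm E\,AS=\mathrm E\,T[S,S]=\mathrm E(|U|^2U)/n .$$

The third moments cancel. The expected inner product is $n^{-1}\operatorname{tr}\nabla^2\varphi(0)+O(n^{-3/2})$, which proves (3).

**The sign.** For a direction $x\in\mathbb R^K$ with $\sum_kx_k=0$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_kx_k\log\frac{w_k^*}{w_k^0}\Big)^2\le V\sum_k\frac{x_k^2}{w_k^*},$$

with equality for some $x\ne0$. Thus $V$ is the smallest constant for which $\gamma\gamma^\top\preceq VH$. The limit in (3) is therefore negative when $cV<2$.

If $cV>2$, the limit is positive whenever $\mathcal I^{-1}$ is close enough to a multiple of $xx^\top$, where $x$ is a direction of equality. Such problems exist. Take a density $p$ and a bounded, centered vector $U$ whose covariance is proportional to the desired $\mathcal I$. Let $Q$ have density $p$, and set $p_w=p\,(1+\langle\theta(w),U\rangle)$, where $\theta(w)$ lists the first $K-1$ coordinates of $w-w^*$. For small enough $U$, these are the mixtures of $K$ densities that satisfy the assumptions.

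**The number nine.** For a uniform prior, $V$ is the variance of $\log w_k$ under $w$. We include the short maximization, whose outcome is due to Reeb and Wolf (2015). At a maximizer, the Lagrange equation is quadratic in $\log w_k$, so the positive weights take at most two values.

Suppose these values occur $i$ and $j$ times, and let $u$ be the log ratio of the total masses of the two groups. Then

$$V=\frac{(u+\log(j/i))^2}{4\cosh^2(u/2)}.$$

Since $|\log(j/i)|\le\log(K-1)$, with equality for $(i,j)=(1,K-1)$, the maximum of $V$ is less than 2 exactly when

$$\log(K-1)<\min_{u\ge0}\{2\sqrt2\cosh(u/2)-u\}=2\sqrt3-\log(2+\sqrt3)\approx2.147 .$$

We have $\log8\approx2.079$ and $\log9\approx2.197$. Hence $V<2$ everywhere if $K\le9$, while $V>2$ at some interior point if $K\ge10$. ∎
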